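\documentclass[10pt, journal, comsoc]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Regret Bound for Learning-Aided Switch-Controller Association and Control Devolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In software-defined networking (SDN), a switch must decide where its requests are processed while the costs of its options are still unknown. The LASAC scheme of Huang, Tang, Shao, Yang, and Xu makes this decision from queue backlogs and UCB1-tuned estimates. Their main theorem bounds its time-averaged regret by $O(1/V+\sqrt{\log T/T})$, where $V$ is a control parameter and $T$ is the horizon. In this paper, we give a short, self-contained proof of that bound, with the stated constants and for the whole range of the exploration parameter. We estimate the expected size of each estimation error instead of its probability. This removes all confidence events and the auxiliary policy, and it accounts for the variance tuning and the random sample sizes, which the original argument passes over. We use weaker forms of two hypotheses implicit in the original proof, and show by example that the bound is false if either is omitted.
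\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{switch} in an SDN system with several controllers can upload its requests to one of them or process them itself. Each option has an unknown cost and feeds a queue that must stay stable. Huang \textit{et al.} \cite{huang} proposed the Learning-Aided Switch-Controller Association and Control Devolution (\textit{LASAC}) scheme for this problem, and their main result \cite[Theorem 2]{huang} is a bound on its regret.

Their proof introduces an auxiliary policy and then splits the regret repeatedly over confidence events. Any proof must deal with two difficulties. \textit{First}, the exploration bonus depends on the sample variance. The proof in \cite{huang} replaces the bonus by its largest possible value, even where a lower bound is needed (in the estimate of their $K_1(t)$). \textit{Second}, the number of samples of an arm is random. The proof in \cite{huang} applies Hoeffding's inequality as if it were fixed. The usual union bound would cost a factor $t$, and the resulting series would converge only for exploration parameters $\beta>2$, whereas the theorem covers $\beta>\sqrt2$.

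One moment inequality resolves both difficulties and also replaces the case analysis. Our contributions are as follows.
\begin{enumerate}
\item[$\diamond$] \textbf{Short Proof:} We derive the regret bound from a standard drift inequality and a bound on the expected shortfall of the tuned estimate. Both are proved in full, and no concentration inequality or bandit theorem is quoted. Queue stability follows from the same drift inequality.
\item[$\diamond$] \textbf{Constants:} We obtain the leading coefficient of \cite{huang} and replace its series $G_\beta\geq1$, which diverges as $\beta\downarrow\sqrt2$, by $1$.
\item[$\diamond$] \textbf{Hypotheses:} The proof in \cite{huang} uses a normalization of the costs and a load condition on the benchmark, although its theorem lists neither. We state weaker versions of both and show that neither can be omitted.
\end{enumerate}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:analysis} recalls LASAC and states the theorems. Section \ref{sec:examples} contains the examples, which the proofs do not use, and Section \ref{sec:conclusion} concludes. The complete proofs are in the two appendices.

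\section{Related Work}\label{sec:related}
\textbf{Learning-aided Control under Bandit Settings}:
The analysis in \cite{huang} follows that of Li, Liu, and Ji \cite{li}, who build on Hsu \textit{et al.} \cite{hsu} and on the drift-plus-penalty method \cite{neely}. The same method is used in recent work such as \cite{steiger}. The most direct version we know is due to Liu \textit{et al.} \cite{pond}, who compare the algorithm with a static policy and are left with two estimation errors. Our Lemma \ref{lem:drift} and the splitting at the start of Lemma \ref{lem:arm} are this known reduction. These works do not treat the UCB1-tuned estimate, and our contribution lies in the step after the reduction.

\textbf{Variance-aware Estimates}:
UCB1-tuned was introduced without a regret bound by Auer \textit{et al.} \cite{auer}. Audibert \textit{et al.} \cite{ucbv} analyzed a different, Bernstein-type bonus. Izri \textit{et al.} \cite{izri} analyzed the minimum of that bonus and the UCB1 bonus, and report that UCB1-tuned still lacks guarantees. We work with the tuned formula itself, scaled by $\beta\geq\sqrt2$. The original scaling $\beta=1$ lies outside both our result and that of \cite{huang}.

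\textbf{Expected Shortfall}:
The idea of bounding the expected amount by which an index falls below the mean appears in the analyses of MOSS \cite{moss} and of posterior sampling \cite{russo}. Bounding a log-moment generating function through the variance of a tilted law is the textbook proof of Hoeffding's lemma \cite[Lemma 2.2]{blm}. Lemma \ref{lem:short} adapts these two ideas to the tuned bonus.

\section{Problem Formulation}\label{sec:model}
\subsection{Basic Model}
We use the model of \cite{huang}, with switches $\cS$, controllers $\cC$, and time slots $t=0,1,\dots$. In slot $t$, switch $i$ can access a set $A_i(t)\subseteq\cC_i\subseteq\cC$ of controllers. The vector $A(t)=(A_i(t))_i$ has a fixed law and is independent of the past. The switch selects one target $k\in\{i\}\cup A_i(t)$, and $I_{i,k}(t)\in\{0,1\}$ indicates its choice. The pairs $(i,k)$ with $k\in\{i\}\cup\cC_i$ are called \textit{arms}. There are at most $|\cS|(|\cC|+1)$ of them.

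A selected arm reveals its reward $X_{i,k}(t)\in[-c,0]$, which is minus its cost. Here $c\triangleq\max\{w_{\max},m_{\max}\}$ bounds the communication and computation costs. Given the past and the decisions of slot $t$, this reward has a fixed law, with mean $\bar x_{i,k}$.

\subsection{Queueing Dynamics}
Switch $i$ generates $\lambda_i(t)\in[0,\lambda_{\max}]$ requests. Node $k\in\cS\cup\cC$ has service capacity $\mu_k(t)\in[0,\mu_{\max}]$, with mean $\bar\mu_k$ given the past. With $[z]^+\triangleq\max\{z,0\}$, the backlogs satisfy $Q_k(0)=0$ and
\begin{equation}\label{eq:queue}
Q_k(t+1)=\Big[Q_k(t)+\sum_i I_{i,k}(t)\lambda_i(t)-\mu_k(t)\Big]^+ .
\end{equation}
We call $\ell_i$ a \textit{rate bound} for switch $i$ if the mean of $\lambda_i(t)$, given the past and the decisions of slot $t$, is at most $\ell_i$. The choice $\ell_i=\lambda_{\max}$ is always valid. We say that arrivals are \textit{i.i.d.} if they have a fixed law, with means $\bar\lambda_i$, and are independent of the past and of $A(t)$. In that case $\ell_i=\bar\lambda_i$ is valid for LASAC, which does not look at the current arrivals.

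\subsection{Optimization Objectives}
A \textit{stationary policy} draws its decisions $I^*_{i,k}(t)$ from a fixed distribution that depends only on $A(t)$. Put $q_{i,k}\triangleq\E I^*_{i,k}(t)$. The policy has \textit{slack} $\epsilon\geq0$ at rates $(\ell_i)$ if
\begin{equation}\label{eq:slack}
\sum_i \ell_i\,q_{i,k}\leq\bar\mu_k-\epsilon,\quad\forall\,k\in\cS\cup\cC .
\end{equation}
The regret against this benchmark is
\begin{equation}\label{eq:regret}
R(T)\triangleq\frac1T\sum_{t<T}\sum_{(i,k)}\bar x_{i,k}\,\E\big\{q_{i,k}-I_{i,k}(t)\big\}.
\end{equation}
Since $\E\{I_{i,k}(t)X_{i,k}(t)\}=\bar x_{i,k}\E I_{i,k}(t)$, taking the optimal policy as the benchmark gives the regret of \cite{huang}.

\section{Algorithm and Performance Analysis}\label{sec:analysis}
\subsection{The LASAC Scheme}
Fix $V>0$ and $\beta\geq0$. Suppose that an arm has been selected $n\geq1$ times before slot $t$. Let $\hat x_n$ and $\hat v_n$ be the sample mean and sample variance (with divisor $n$) of its observed rewards, and put
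\begin{equation}\label{eq:index}
u_{n,t}\triangleq\hat x_n+\beta\sqrt{\frac{\log t}{n}\min\Big\{\frac14,\ \hat v_n+\sqrt{\frac{2\log t}{n}}\Big\}} .
\end{equation}
The arm's estimate is $\tilde x(t)\triangleq\min\{u_{n,t},0\}$, or $0$ if the arm has never been selected. Thus $\tilde x(t)\in[-c,0]$. In slot $t$, switch $i$ selects a target in
\begin{equation}\label{eq:rule}
\operatorname*{arg\,min}_{k\in\{i\}\cup A_i(t)}\ \big\{Q_k(t)-V\tilde x_{i,k}(t)\big\}.
\end{equation}
Ties are broken by any rule, possibly randomized, that uses only the past and $A(t)$.

\subsection{Performance Analysis}
Throughout, we write
\[
B\triangleq\tfrac12|\cS|^2\lambda_{\max}^2+\tfrac12(|\cS|+|\cC|)\mu_{\max}^2 .
\]

\textbf{Queue Stability:}
A vector of mean service rates is \textit{feasible} if some scheduling scheme keeps the long-run mean arrival rate of every queue at or below its service rate.

\begin{theorem}\label{thm:queue}
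Suppose that arrivals are i.i.d. and that $(\bar\mu_k)$ is an interior point of the set of feasible vectors. Then there is an $\epsilon>0$, independent of $V$ and $T$, such that under LASAC
\begin{equation}\label{eq:qbound}
\frac1T\sum_{t<T}\sum_k\E Q_k(t)\leq\frac{B+V|\cS|\lambda_{\max}c}{\epsilon},\quad\forall\,T\geq1 .
\end{equation}
\end{theorem}
\textit{Proof Sketch:}
We compare rule (\ref{eq:rule}) with a stationary policy of positive slack and sum the quadratic drift. Appendix \ref{app:queue} gives the full proof.

\textbf{Regret Bound:}
We use the following two hypotheses.
\begin{enumerate}
\item[(H1)] The rewards of each arm lie in an interval of length $\beta/\sqrt2$. The interval may depend on the arm.
\item[(H2)] The benchmark satisfies (\ref{eq:slack}) with $\epsilon=0$ for some common rate bound $\ell_i=\ell>0$.
\end{enumerate}

\begin{theorem}\label{thm:regret}
Let $\beta\geq\sqrt2$, assume (H1) and (H2), and put $\tilde B\triangleq B/\ell$. For all $V>0$ and $T\geq1$, LASAC satisfies
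\begin{equation}\label{eq:rbound}
R(T)\leq\frac{\tilde B}{V}+2|\cS|(|\cC|+1)\bigg[\beta\sqrt{\frac{\log T}{T}}+\frac{3c}{2T}\bigg].
\end{equation}
\end{theorem}
\textit{Proof Sketch:}
By the drift inequality, the regret measured with the estimates in place of the means is at most $\tilde B/V$. It remains to bound the estimation errors of a single arm. For overestimates, a variance bound suffices. For underestimates, we show that $\E[\bar x-u_{n,t}]^+=O(1/(t\sqrt n))$. The factor $1/\sqrt n$ lets us simply add over all possible sample sizes $n\leq t$ and then over $t<T$, at a total cost of $O(\sqrt T)$. Appendix \ref{app:regret} gives the full proof.

\textbf{Discussion:} We compare these statements with \cite{huang}.
\begin{enumerate}
\item The bound in \cite[Theorem 2]{huang} is (\ref{eq:rbound}) with $3/2$ replaced by $G_\beta+1/2$, where $G_\beta\triangleq\sum_{t\geq1}t^{-\beta^2/2}\geq1$. For $\beta\leq\sqrt2$ it is infinite, and for every $\beta>\sqrt2$ it follows from (\ref{eq:rbound}). Its content requires $\tilde B$ to be independent of $V$ and $T$, since $R(T)\leq|\cS|c$ always holds.
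\item The proof in \cite[Appendix B]{huang} uses Hoeffding's inequality for variables of range $1$. For $\beta\geq\sqrt2$, such rewards satisfy (H1). In step $(b)$ of its drift-plus-regret bound, it discards the terms $Q_k(t)\big(\lambda_{\max}\sum_iI^*_{i,k}(t)-\mu_k(t)\big)$ on the ground that capacity exceeds load. In expectation, that premise is (H2) with $\ell=\lambda_{\max}$. Hence Theorem \ref{thm:regret} covers the setting of the original proof. For i.i.d. arrivals with equal means, (H2) also admits every stabilizing stationary policy.
\item Inequality (\ref{eq:qbound}) has the form derived in \cite[Appendix A]{huang}. The last line there, and \cite[Theorem 1]{huang}, omit the factor $1/\epsilon$ on the term containing $V$. For each fixed $V$, that form follows from (\ref{eq:qbound}) by enlarging $B$. It cannot hold with constants independent of $V$, as shown below.
\end{enumerate}

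\section{Examples}\label{sec:examples}
In these examples $\beta>\sqrt2$ is fixed and all controllers are always accessible. Asymptotic notation refers to $T\to\infty$.

\textbf{Hypothesis (H1) cannot be omitted:}
Take one switch and one controller, each of capacity $2$, and one request per slot. The queues stay empty, so the decisions do not depend on $V$. Local processing costs $\beta$. An upload costs $2\beta$ with probability $1/4$ and $0$ otherwise. Always uploading is optimal and satisfies (H2).

Let $n=\lfloor\frac14\log T\rfloor+1$. With probability $4^{-n}$, the first $n$ upload costs all equal $2\beta$. After these uploads, the upload estimate is at most $-2\beta+\frac\beta2\sqrt{\log T/n}<-\beta$, while the local estimate is at least $-\beta$. No further upload then occurs before $T$. Hence, for every $V$,
\[
R(T)\geq\tfrac\beta2\,(1-n/T)\,4^{-n}=\Omega(T^{-0.35}).
\]
For large $T$ and $V\to\infty$, this violates the bound of \cite{huang}. In particular, the length in (H1) is optimal up to a constant factor.

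\textbf{Hypothesis (H2) cannot be replaced by stability alone:}
Take two switches and one controller, each of capacity $3$, with $\lambda_1(t)=1$ and $\lambda_2(t)=3$. Uploads are free, and the local costs are $1/2$ and $1$, so (H1) holds. Consider the policy in which switch $1$ always uploads and switch $2$ uploads with probability $0.6$. It is stable and has mean reward $-0.4$.

Let $p_i$ be the expected fraction of the $T$ slots in which switch $i$ works locally under LASAC. The local queues stay empty, so uploads occur only when the controller's backlog is at most $V$. That backlog is therefore bounded, which forces
\[
p_1+3p_2\geq1-o(1).
\]
Apply (\ref{eq:weighted}) of Appendix \ref{app:regret} at rates $(1,3)$ to the policy in which switch $1$ never uploads and switch $2$ always does. This gives
\[
p_1/2+3p_2\leq1/2+B/V+o(1).
\]
Subtracting yields $p_1/2\geq1/2-B/V-o(1)$. The regret against the first policy is thus at least $0.1-B/V-o(1)$, which violates the bound for large $V$.

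\textbf{The factor $1/\epsilon$ in (\ref{eq:qbound}) cannot be omitted:}
Take one switch with capacity $2$, local cost $1$, and one request per slot. Add three controllers with free uploads and Bernoulli$(1/6)$ service. As above, the backlogs are bounded, so the expected fraction of local slots is at least $1/2-o(1)$. In a local slot preceded by $n\geq1$ others, rule (\ref{eq:rule}) shows that each controller's backlog is at least $V(1-\frac\beta2\sqrt{\log T/n})$. The time-averaged total backlog is therefore at least $3V/2-o(1)$, whereas $V|\cS|\lambda_{\max}c=V$.

\section{Conclusion}\label{sec:conclusion}
We proved the regret bound of LASAC from one drift inequality and one moment inequality, and identified two hypotheses without which the bound fails. The learning part of the proof concerns a single arm under an arbitrary selection rule, so it also applies to other schedulers that use the estimate (\ref{eq:index}).

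\appendices

\section{Proof of Theorem \ref{thm:queue}}\label{app:queue}
The following drift inequality serves both theorems.

\begin{lemma}\label{lem:drift}
If a stationary policy has slack $\epsilon\geq0$ at rate bounds $(\ell_i)$, then under LASAC
\begin{multline}\label{eq:drift}
V\sum_{t<T}\sum_{(i,k)}\ell_i\,\E\big\{(q_{i,k}-I_{i,k}(t))\,\tilde x_{i,k}(t)\big\}\\
+\epsilon\sum_{t<T}\sum_k\E Q_k(t)\leq BT .
\end{multline}
\end{lemma}
\begin{IEEEproof}
Let $\Delta_t\triangleq\frac12\sum_k\E\{Q_k(t+1)^2-Q_k(t)^2\}$, and omit the argument $t$ below. At most $|\cS|\lambda_{\max}$ requests arrive in a slot, so squaring (\ref{eq:queue}) gives
\[
\Delta_t\leq B+\sum_{(i,k)}\ell_i\,\E\{I_{i,k}Q_k\}-\sum_k\bar\mu_k\E Q_k .
\]
By (\ref{eq:rule}), $\sum_k(I_{i,k}-I^*_{i,k})(Q_k-V\tilde x_{i,k})\leq0$ for each $i$. The decision $I^*$ is independent of $Q$ and $\tilde x$, so
\[
\sum_k\E\{I_{i,k}Q_k\}\leq\sum_k\E\big\{q_{i,k}Q_k-V(q_{i,k}-I_{i,k})\tilde x_{i,k}\big\}.
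\]
Substitute this into the bound on $\Delta_t$, apply (\ref{eq:slack}), and sum over $t$. Since the queues start empty, $\sum_{t<T}\Delta_t\geq0$, and (\ref{eq:drift}) follows.
\end{IEEEproof}

To prove Theorem \ref{thm:queue}, choose $\epsilon>0$ such that $(\bar\mu_k-\epsilon)_k$ is feasible, as witnessed by a scheme with decisions $I'$. Define a stationary policy as follows. On seeing $A_i(t)=Z$, switch $i$ selects $k$ with probability
\[
\lim_{T}\frac1{T\bar\lambda_i}\sum_{t<T}\E\big\{\lambda_i(t)I'_{i,k}(t)\mid A_i(t)=Z\big\},
\]
where the limits are taken along a common subsequence. (A switch with $\bar\lambda_i=0$ selects itself.) This policy has slack $\epsilon$ at rates $(\bar\lambda_i)$. Since $\tilde x_{i,k}\in[-c,0]$, we have $\sum_k(q_{i,k}-I_{i,k})\tilde x_{i,k}\geq-c$ for each $i$. Thus (\ref{eq:drift}) gives (\ref{eq:qbound}).
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
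We first bound the expected shortfall at a fixed sample size.

\begin{lemma}\label{lem:short}
Let $Y_1,\dots,Y_n$ be independent copies of $Y\in[0,1]$, with mean $m$, sample mean $\hat m$, and sample variance $\hat v=\frac1n\sum_jY_j^2-\hat m^2$. For $\delta>0$, put $\hat s\triangleq\sqrt{\min\{1/4,\hat v+\delta\}}$. Then
\[
\E[m-\hat m-\delta\hat s]^+\leq\frac{e^{-n\delta^2/2}}{4n\delta}.
\]
\end{lemma}
\begin{IEEEproof}
Let $v$ be the variance of $Y$, and put
\[
s\triangleq\sqrt{\min\{1/4,\,v+\delta/2\}},\qquad\theta\triangleq\delta/s .
\]
The function $\psi(\eta)\triangleq\log\E e^{\eta(m-Y)}$ is nonnegative, and $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Y$ under the density $e^{\eta(m-Y)-\psi(\eta)}$. For $\eta\in[0,\theta]$ this density is at most $e^\theta$, so
\[
\psi''(\eta)\leq\min\{1/4,\,e^\theta v\}\leq s^2 .
\]
The last step is clear if $s=1/2$. Otherwise it follows from $v=s^2-\delta/2\leq s^2(1-\theta)\leq s^2e^{-\theta}$. Hence $\psi(\theta)\leq s^2\theta^2/2=\delta^2/2$. The inequality $[z]^+\leq e^{n\theta z}/(en\theta)$, together with $\theta\geq2\delta$, now gives
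\begin{equation}\label{eq:moment}
\E[m-\hat m-\delta s]^+\leq\frac{e^{n\psi(\theta)-n\delta^2}}{en\theta}\leq\frac{e^{-n\delta^2/2}}{2en\delta}.
\end{equation}

To pass from $s$ to $\hat s$, let $D\triangleq\E Y^2-\frac1n\sum_jY_j^2$. We claim that
\begin{equation}\label{eq:swap}
[m-\hat m-\delta\hat s]^+\leq[m-\hat m-\delta s]^++\tfrac14[D-\delta/2]^+ .
\end{equation}
This is obvious unless $\hat m<m$ and $\hat s<s$. In that case $\hat s<1/2$, so $\hat s^2=\hat v+\delta$ and $4\delta\leq4\hat s^2\leq s+\hat s$. Also $v-\hat v=D-(m^2-\hat m^2)\leq D$. Therefore
\[
4\delta(s-\hat s)\leq s^2-\hat s^2\leq v-\hat v-\delta/2\leq D-\delta/2,
\]
which proves (\ref{eq:swap}). Finally, apply (\ref{eq:moment}) to $Y^2$, whose own $s$ is at most $1/2$. It shows that $\E[D-\delta/2]^+$ is also bounded by the right side of (\ref{eq:moment}). The lemma follows because $\frac54\cdot\frac1{2e}<\frac14$.
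\end{IEEEproof}

Next, we fix one arm, drop the subscripts $(i,k)$, and add up its errors.

\begin{lemma}\label{lem:arm}
If $\beta\geq\sqrt2$ and (H1) holds, then for every $q\in[0,1]$,
\[
\sum_{t<T}\E\big\{(q-I(t))(\bar x-\tilde x(t))\big\}\leq2\beta\sqrt{T\log T}+3c .
\]
\end{lemma}
\begin{IEEEproof}
Each summand is at most $c$, so we may assume $T\geq3$. Let the arm be selected in every slot from $T$ on, so that $\hat x_n$ and $u_{n,t}$ are defined for all $n$. Each selection is made before its reward is drawn, so the successive observed rewards are i.i.d. We bound separately the two terms in
\[
(q-I(t))(\bar x-\tilde x(t))\leq[\bar x-\tilde x(t)]^++I(t)[\tilde x(t)-\bar x]^+ .
\]

\textit{Underestimates.}
Let $t\geq3$, $r\triangleq\beta/\sqrt2\geq1$, and $\delta\triangleq\sqrt{2\log t/n}$. Translate the rewards and divide them by $r$ to obtain variables in $[0,1]$. In the notation of Lemma \ref{lem:short}, $\hat v_n=r^2\hat v\geq\hat v$, and so $\bar x-u_{n,t}\leq r(m-\hat m-\delta\hat s)$. The estimate $\tilde x(t)$ is either $0\geq\bar x$ or one of $u_{1,t},\dots,u_{t,t}$. Hence
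\begin{align*}
\E[\bar x-\tilde x(t)]^+&\leq\sum_{n=1}^t\E[\bar x-u_{n,t}]^+\\
&\leq\sum_{n=1}^t\frac{\beta}{8t\sqrt{n\log t}}\leq\frac{\beta}{4\sqrt t},
\end{align*}
where we used $\sum_{n\leq t}n^{-1/2}\leq2\sqrt t$. Slot $0$ contributes nothing, and slots $1$ and $2$ contribute at most $c$ each. The total is at most $2c+\beta\sqrt T/2$.

\textit{Overestimates.}
The first selection contributes at most $c$. By (\ref{eq:index}), selection number $n+1$, if it occurs before $T$, contributes at most $[\hat x_n-\bar x]^++\frac\beta2\sqrt{\log T/n}$. The variance of $\hat x_n$ is at most $r^2/(4n)$, so
\[
\E[\hat x_n-\bar x]^+=\tfrac12\E|\hat x_n-\bar x|\leq\frac{\beta}{4\sqrt n}.
\]
Summing over $n\leq T$ gives a total of at most $c+\beta\sqrt T/2+\beta\sqrt{T\log T}$.

Adding the two totals and using $\log T\geq1$ proves the lemma.
\end{IEEEproof}

Now take any stationary policy with slack $0$ at rate bounds $(\ell_i)$, and write
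\[
(q-I)\bar x=(q-I)\tilde x+(q-I)(\bar x-\tilde x).
\]
Applying Lemma \ref{lem:drift} to the first term and Lemma \ref{lem:arm} to the second, we obtain
\begin{multline}\label{eq:weighted}
\frac1T\sum_{t<T}\sum_{(i,k)}\ell_i\,\bar x_{i,k}\,\E\big\{q_{i,k}-I_{i,k}(t)\big\}\\
\leq\frac BV+(|\cC|+1)\bigg[2\beta\sqrt{\frac{\log T}{T}}+\frac{3c}{T}\bigg]\sum_i\ell_i .
\end{multline}
Under (H2) we may take every $\ell_i$ equal to $\ell$. Dividing by $\ell$ gives (\ref{eq:rbound}).
\hfill\IEEEQED

\end{document}
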